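# Global Synchronization by Lifting Under Directed Topologies: A Classification on Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplicative quaternion protocol, started from suitably signed quaternions, is known to synchronize rigid bodies from all attitudes on every quasi-strongly connected digraph. We determine how far this mechanism extends. We consider smooth pairwise couplings that agree with the geodesic consensus law to second order and run on a finite cover of the state space, after each agent has selected a sheet. Without lifting, every such coupling fails on every closed Riemannian manifold of positive dimension, simply connected or not: on suitable strongly connected weighted digraphs, independent uniform initial states synchronize with arbitrarily small probability. For compact symmetric spaces and selection rules with connected support, a dichotomy holds. If the universal cover is a product of round spheres and a Euclidean space, and the deck group realizes every combination of signs on the spheres, then some protocol synchronizes from every initial state on every quasi-strongly connected digraph. Otherwise every protocol fails as above. For SO(n) with a bi-invariant metric and n ≥ 4, the failure holds for all measurable rules. For the quaternion protocol, only hemisphere rules avoid it, up to null sets.

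## I. Introduction

Synchronization of attitudes, directions and subspaces is a consensus problem on a compact manifold [1], [2]. Under undirected topologies the usual protocols are gradient flows, and topology explains much of their behavior. They converge almost globally on spheres of dimension at least two [3] and on many Stiefel manifolds [4], whereas on multiply connected manifolds they are multistable for suitable graphs [5].

Under directed topologies the gradient structure is lost, and convergence is usually proved inside a convex region such as an open hemisphere [6], [7]. Zhang, Meng and Zhang [8] obtained a global result for rigid bodies. Each agent selects one of the two quaternions representing its initial attitude by a lexicographic sign rule. A smooth protocol on $\mathbb S^3$ then synchronizes all initial attitudes, for any number of agents and any quasi-strongly connected topology. The only memory needed is the sheet of the covering $\mathbb S^3\to\mathrm{SO}(3)$, which is carried along by path lifting [9].

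This result raises two questions. The first is whether a selection rule is needed at all if exceptional initial states are tolerated, since the obstruction of [5] disappears on a simply connected space. Sidorenko and Thunberg [10] recently found attracting rotations for one discrete-time directed protocol on $\mathbb S^1$ and $\mathbb S^2$. Their examples do not address other dimensions, manifolds or couplings. The second question is which state spaces admit the mechanism of [8]. For instance, one might hope to treat SO(n) through its spin cover.

We answer both questions for smooth couplings that agree with the geodesic law to second order. The contributions are as follows.

1) On every closed Riemannian manifold of positive dimension, every such coupling synchronizes with arbitrarily small probability on some strongly connected weighted digraph (Theorem 1). In the simply connected case, conjugate points supply unbounded gain, and holonomy turns this gain into feedback that stabilizes a dispersed formation.
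2) For finite covers and selection rules with connected support, we classify the compact symmetric spaces on which this failure can be avoided. On exactly these spaces, global synchronization is possible (Theorem 2). Among compact connected semisimple Lie groups with bi-invariant metrics, only the powers of SO(3) qualify.
3) For SO(n) with $n\ge4$, connected support is not needed for the negative result. For the protocol of [8], the sign rule is unique up to rotations and null sets (Theorem 3).

Sections II and III give the preliminaries and the problem. Sections IV and V treat protocols without and with lifting. Section VI lists examples, and Section VII concludes.

*Notations:* Manifolds are smooth, connected and of positive dimension. Riemannian distance is $d$, and $\log_x$ is the local inverse of $\exp_x$. For nearby points $a,b$ and $t\in[0,1]$, put $\beta_t(a,b)=\exp_a(t\log_ab)$ and $\beta=\beta_{1/2}$. Positive constants $c,C$ may change from line to line.

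## II. Preliminaries

### A. Graphs and couplings

A *network* is a constant matrix $A=[a_{ij}]\in\mathbb R^{N\times N}$ with $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ receives information from $j$ when $a_{ij}>0$. The network is *quasi-strongly connected* if some agent has directed paths to all others, and *strongly connected* if every agent does.

Let $E$ be a closed Riemannian manifold. A *coupling* is a smooth map $f(x,y)\in T_xE$ on $E\times E$ such that, near the diagonal,

$$f(x,y)=\log_xy+O(d(x,y)^3).\tag{1}$$

Nothing is assumed about distant pairs. The closed loop is

$$\dot x_i=\sum_ja_{ij}f(x_i,x_j).\tag{2}$$

Condition (1) holds for $f=-\nabla_xU$ whenever $U$ is smooth, symmetric and equal to $d^2/2+O(d^3)$, because symmetry eliminates the cubic term. It thus covers the standard chordal and smoothed geodesic protocols. After a factor $1/2$ is absorbed into the weights, the protocol of [8] is (2) on $\mathbb S^3$ with

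$$f(x,y)=y-\langle x,y\rangle x.\tag{3}$$

### B. Symmetric spaces

A compact symmetric space has the form $M=X/\Gamma$, where

$$X=\mathbb R^k\times X_1\times\cdots\times X_l\tag{4}$$

and each $X_j$ is compact, simply connected, irreducible and symmetric. Let $\rho_j$ be its rank and $G_j$ the identity component of its isometry group. We use the following facts [11]–[13].

- **(S1)** The isotropy groups in $G_j$ are connected and act irreducibly on the tangent spaces. The restricted root system of $X_j$ is irreducible. If $\rho_j=1$, then $X_j$ is a round sphere, or a projective space in which each isotropy group fixes only one point.
- **(S2)** Let $\mathfrak a\subset T_pX$ be tangent to a maximal flat. The map $\exp_p|_{\mathfrak a}$ is the quotient by a discrete subgroup. Isotropy moves every tangent vector into the closed positive chamber of $\mathfrak a$. For $v\in\mathfrak a$, the point $\exp_pv$ is conjugate to $p$ along $\exp_p(tv)$ exactly when $\alpha(v)\in\pi\mathbb Z\setminus\{0\}$ for some root $\alpha$.
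- **(S3)** For each root $\alpha$ of $X_j$, some one-parameter subgroup of $G_j$ fixes $\exp_pv$, $v\in\mathfrak a$, exactly when $\alpha(v)\in\pi\mathbb Z$. One of its elements acts on $\mathfrak a$ as the reflection $s_\alpha$.
- **(S4)** In $X$, cut points and first conjugate points coincide.
- **(S5)** $\Gamma\subset\mathbb R^k\times Z_1\times\cdots\times Z_l$, where $\mathbb R^k$ acts by translations and $Z_j$ consists of the isometries of $X_j$ commuting with $G_j$. For a sphere, $Z_j=\{\pm1\}$.

## III. Problem formulation

Let the physical state space $M$ be a closed Riemannian manifold. A *lifted protocol* consists of a finite Riemannian covering $\varpi:E\to M$, a coupling $f$ on $E$, and a Borel *selection rule* $s:M\to E$ with $\varpi\circ s=\mathrm{id}$. Each agent lifts its initial state by $s$ and then follows (2). The case $E=M$ means that no lifting is used.

A state is *synchronized* if $\varpi x_1=\cdots=\varpi x_N$. A trajectory *synchronizes* if $d(\varpi x_i,\varpi x_j)\to0$ for all $i,j$. The protocol is *global* if every physical initial state synchronizes on every quasi-strongly connected network.

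For a Borel probability measure $\nu$ on $E$, let $P_\nu(A)$ be the probability of synchronization when the initial states are independent with law $\nu$. Put

$$P_*(\nu)=\inf\{P_\nu(A):A\text{ strongly connected, of any size}\}.$$

Let $\nu_s$ be the image under $s$ of the normalized volume of $M$. The protocol is *reliable* if $P_*(\nu_s)>0$. The rule is *connected* if $\operatorname{supp}\nu_s$ is connected.

**Remark 1.** *Reliability is much weaker than almost global synchronization on all strongly connected networks, which means $P_*=1$. The rule in [8] is connected, since its support is a closed hemisphere.*

A *trap* of a network is a nonempty compact set $T\subset E^N$ that contains no synchronized state and is mapped into its own interior by the flow at some time $\tau>0$. By compactness and Gronwall's inequality, this mapping property survives any additive perturbation $e(t)$ whose norm has sufficiently small integral over the time interval.

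**Lemma 1.** *If a trajectory of some network starts in $(\operatorname{supp}\nu)^N$ and meets the interior of a trap, then $P_*(\nu)=0$.*

*Proof.* There are a neighborhood $U$ of the initial state and $\eta>0$ such that every solution starting in $U$ and perturbed by $|e|\le\eta$ visits the trap at arbitrarily large times. Take $n$ copies of the network, and add the weight $\eta'/n$ to every ordered pair of distinct agents. The result is strongly connected. For a small $\eta'$ independent of $n$, each copy is perturbed by at most $\eta$. Synchronization therefore has probability at most $(1-\nu^N(U))^n$, which tends to zero. □

## IV. Synchronization without lifting

Throughout, $r>0$ is small in terms of $M$, $E$ and $f$, and may be decreased when needed. In particular, $4r$ is below the convexity radius of $M$, and $\beta$ is $0.51$-Lipschitz in each argument on balls of radius $2r$.

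### A. Realization of interpolation circuits

A *circuit* is a finite expression in variables $y_1,\ldots,y_m$, called *seeds*, built from *gates* $\beta_t(\cdot,\cdot)$. It is defined, and smooth, wherever the two inputs of every gate are at distance less than $r$. Circuits commute with isometries and with the coverings used below.

We first show that approximate midpoints can be refined to exact ones.

**Lemma 2.** *Suppose that $d(\mu(a,b),\beta(a,b))\le\lambda d(a,b)^3$ whenever $d(a,b)<r$, where $\lambda r^2\le10^{-3}$. Then finite expressions in $\mu$ approximate $\beta$ uniformly on these pairs. In these expressions, each use of $\mu$ has inputs at distance at most $d(a,b)$ and output within $2d(a,b)$ of $a$.*

*Proof.* Define

$$z=\mu(a,b),\quad a'=\mu(a,z),\quad b'=\mu(z,b),\quad\mu'(a,b)=\mu(a',b').$$

Write $\delta=d(a,b)$, $p=\beta(a,b)$ and $\theta=0.51$. Both $d(a,z)$ and $d(z,b)$ are at most $\theta\delta$. Hence $a'$ and $b'$ are within $(\theta+\theta^3)\lambda\delta^3$ of $\beta(a,p)$ and $\beta(p,b)$, respectively. The latter two points have distance $\delta/2$ and midpoint $p$. Thus $d(a',b')\le\theta\delta$ and

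$$d(\mu'(a,b),p)\le\big(2\theta(\theta+\theta^3)+\theta^3\big)\lambda\delta^3\le0.8\lambda\delta^3.$$

Now iterate $\mu\mapsto\mu'$. The bounds on intermediate points follow by induction, since $z$ and $a'$ are within $\theta\delta$ of $a$ and $3\theta<2$. □

**Lemma 3.** *Let $\Psi=(\Psi_1,\ldots,\Psi_m)$ be circuits defined on a compact set $T_0\subset E^m$ without synchronized states. Suppose that $T_0$ is forward invariant under*

$$\dot y_k=f(y_k,\Psi_k(y)),\tag{5}$$

*and that the time-one map sends $T_0$ into its interior. Let $y^0\in\operatorname{int}T_0$. Then some network has a trap with an interior point, each component of which is within $4r$ of a seed or gate value of $\Psi$ at $y^0$.*

*Proof.* For nearby $a,b$, the implicit function theorem gives a smooth solution $z=\mu(a,b)$ of

$$f(z,a)+f(z,b)=0.$$

The derivative in $z$ is close to $-2I$, and (1) gives $d(\mu(a,b),\beta(a,b))=O(d(a,b)^3)$.

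Choose a compact neighborhood $Y$ of $T_0$ on which $\Psi$ is defined. Approximate each $\beta_t$ by repeated midpoints and apply Lemma 2. This yields an expression $\hat\Psi$ in $\mu$, defined on $Y$ and as uniformly close to $\Psi$ as desired. Its gate values at $y^0$ satisfy the stated distance bound. For a close enough approximation, the solutions of (5) with $\hat\Psi$ in place of $\Psi$ that start in $T_0$ remain in $\operatorname{int}Y$ for unit time and end in $\operatorname{int}T_0$.

Assign an agent to every seed and to every gate of $\hat\Psi$. If gate $z_h$ has input agents $a_h,b_h$, and $z_{o(k)}$ is the $k$th output, set

$$\dot z_h=f(z_h,a_h)+f(z_h,b_h),\qquad\dot y_k=\epsilon f(y_k,z_{o(k)}).$$

This system has the form (2), and we analyze it by the usual singular perturbation argument [14]. For frozen $y\in Y$, the gate values $Z(y)$ are an equilibrium of the $z$-system. Its Jacobian is block triangular and Hurwitz. The Lyapunov equation, solved smoothly in $y$, gives a function $W(y,z)$ comparable to $d(z,Z(y))$ such that

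$$\dot W\le-cW+C\epsilon\qquad\text{when }y\in Y,\ W\le\delta,$$

for some $\delta>0$ independent of $\epsilon$.

Put $T=\{y\in T_0,\ W\le\delta\}$. For small $\epsilon$, solutions starting in $T$ satisfy $W\le\delta$ and $W\le\delta e^{-ct}+C\epsilon$ while $y\in Y$. In the time variable $\epsilon t$, the seeds therefore follow the approximating version of (5), with an error of integral $O(\epsilon)$ over unit time. Hence the flow at time $1/\epsilon$ maps $T$ into its interior. The required point is $(y^0,Z(y^0))$. □

### B. Differentials of circuits

Every gate only averages nearby points. The next lemma shows that circuits can nevertheless approximate any linear feedback compatible with the isometries.

**Lemma 4.** *Let $X_1$ be a closed simply connected Riemannian manifold with irreducible holonomy. There is a configuration $y^0\in X_1^m$, with two seeds at distance in $(0,r)$, that has the following properties. Every point of $X_1$ is the value at $y^0$ of a circuit. Moreover, put*

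$$V=T_{y^0}X_1^m,\qquad V_K=\{(\xi(y_1^0),\ldots,\xi(y_m^0)):\xi\text{ a Killing field}\},$$

*and let $\mathcal D_x\subset\operatorname{Hom}(V,T_xX_1)$ be the closure of the set of differentials at $y^0$ of circuits with value $x$. Then $\mathcal D_x$ is invariant under addition of any linear map vanishing on $V_K$.*

*Proof.* Let $n=\dim X_1\ge2$.

**Step 1): Seeds.** Given $x$, let $p_i=\exp_x(he_i)$, where $e_0,\ldots,e_n$ are the vertices of a Euclidean simplex centered at zero. Consider

$$\sigma(t,p)=\beta_{t_n}(\cdots\beta_{t_2}(\beta_{t_1}(p_0,p_1),p_2)\cdots,p_n).\tag{6}$$

In normal coordinates rescaled by $1/h$, this map converges in $C^1$ to its Euclidean counterpart as $h\to0$. For small $h$, therefore, $t\mapsto\sigma(t,p)$ maps an open subset of $(0,1)^n$ diffeomorphically onto a neighborhood of $x$. Cover $X_1$ by finitely many such neighborhoods, and take all their vertices as seeds.

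Each $\mathcal D_x$ is now nonempty. It is convex, because $d\beta_t(w,w')=(1-t)w+tw'$ at coincident points. More generally, along a geodesic $\gamma:[0,1]\to X_1$ of length less than $r$,

$$d\beta_t(\mathcal D_{\gamma(0)},\mathcal D_{\gamma(1)})\subset\mathcal D_{\gamma(t)}.\tag{7}$$

Here $d\beta_t(w,w')$ is the value at $t$ of the Jacobi field with end values $w,w'$.

**Step 2): Recession cones are parallel.** Let $\mathcal R_x$ be the recession cone of $\mathcal D_x$, that is, the closed convex cone of directions of rays contained in $\mathcal D_x$, together with zero.

For a unit vector $u\in T_xX_1$ and $h<r/2$, let $J$ be the Jacobi field along $\exp_x(tu)$ with $J(0)=w$ and $J(2h)=0$. Put $\Theta_hw=2J(h)$. The Jacobi equation gives

$$\Theta_h=P_h\big(I+\tfrac12h^2R_u+O(h^3)\big),\qquad R_u=R(\cdot,u)u,\tag{8}$$

where $P_h$ is parallel transport. Applying (7) to a ray at the first endpoint and a fixed element at the second gives $\Theta_h\mathcal R_x\subset\mathcal R_{\exp_x(hu)}$.

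Along a fixed geodesic, products of these maps converge to parallel transport as the step tends to zero. Approximating curves by broken geodesics, we find that the cones $\mathcal R_x$ are invariant under all parallel transports.

**Step 3): Structure of the cones.** The closure of the holonomy group is compact and fixes no nonzero vector, so the Haar average of its elements $g$ is zero. Let a linear functional $\ell$ be nonnegative on $\mathcal R_x$, and let $F\in\mathcal R_x$. The continuous function $g\mapsto\ell(gF)$ is nonnegative with mean zero, so $\ell(F)=0$. By separation, $\mathcal R_x$ is a linear subspace.

It now follows from (8) that $R_u\mathcal R_x\subset\mathcal R_x$. Thus $\mathcal R_x$ is invariant under the algebra $\mathfrak A$ generated by holonomy and by all parallel translates to $x$ of the operators $R_u$. This algebra is closed under transposition.

A symmetric endomorphism commuting with $\mathfrak A$ is scalar, by irreducibility. A nonzero skew one would be a multiple of a parallel orthogonal complex structure $\mathcal J$, and would give $R_u\mathcal Ju=\mathcal JR_uu=0$ at every point. A Kähler manifold with zero holomorphic sectional curvature is flat [15], and $X_1$ is not flat. Hence the commutant of $\mathfrak A$ is $\mathbb RI$, and the double commutant theorem gives $\mathfrak A=\operatorname{End}(T_xX_1)$. Consequently,

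$$\mathcal R_x=\{F:F|_{V_0}=0\}$$

for a subspace $V_0\subset V$, which is independent of $x$ by Step 2). It remains to prove $V_0\subset V_K$.

**Step 4): Conjugate points.** Fix $v\in V_0$ and put $B_x=\{Dv:D\in\mathcal D_x\}$. The closed convex set $\mathcal D_x\cap\mathcal R_x^\perp$ contains no ray and is therefore compact. Since $\mathcal R_x$ annihilates $v$, each $B_x$ is nonempty, compact and convex. These sets also satisfy (7). The argument of Step 2) shows that the spaces $\operatorname{span}(B_x-B_x)$ are parallel. They are therefore all zero or all equal to the full tangent spaces.

Suppose the latter. Divide an arbitrary geodesic segment into equal steps shorter than $r/2$, with nodes $x_0,\ldots,x_q$. Fix $w_0\in B_{x_0}$ and $w_q\in B_{x_q}$. The map

$$(w_i)_{0<i<q}\longmapsto\big(d\beta(w_{i-1},w_{i+1})\big)_{0<i<q}$$

preserves $\prod_{0<i<q}B_{x_i}$, so it has a fixed point by Brouwer's theorem. At this fixed point, consecutive local Jacobi fields agree at two nearby nodes and hence coincide. Thus some Jacobi field along the whole segment has end values $w_0,w_q$.

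Varying $w_0$ and subtracting, we see that the Jacobi fields vanishing at $x_q$ take every value at $x_0$. The endpoints are therefore not conjugate. Since the segment was arbitrary, the exponential map is a covering $\mathbb R^n\to X_1$ [15]. This is impossible for a compact simply connected manifold.

**Step 5): Killing fields.** We conclude that $B_x=\{\xi(x)\}$ for a vector field $\xi$, which is a Jacobi field along every geodesic by (7). In the coordinates (6),

$$\xi(\sigma(t,p))=d_p\sigma(t,p)\big(\xi(p_0),\ldots,\xi(p_n)\big),$$

so $\xi$ is smooth. Along each complete geodesic, $\langle\xi,\dot\gamma\rangle$ is affine and bounded, hence constant. This is the Killing equation. Finally, the coordinate projections are circuits, so $v_k=\xi(y_k^0)$ and $v\in V_K$. □

### C. Existence of traps

**Lemma 5.** *Let the universal cover of $E$ be $X_1\times X'$, where $X_1$ is a compact irreducible de Rham factor and $X'$ may be a point. If an open set $H\subset E$ contains the image of a slice $X_1\times\{p'\}$, then some network has a trap with an interior point in $H^N$.*

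*Proof.* Decrease $r$ so that $H$ contains all points within $4r$ of this image, and apply Lemma 4. Let $\Pi$ be the orthogonal projection of $V$ onto $V_K$. Since $\Pi-I$ vanishes on $V_K$, there are circuits $\Psi=(\Psi_k)$ with $\Psi(y^0)=y^0$ and $\|d\Psi-\Pi\|<1/2$. By equivariance, $d\Psi$ is the identity on $V_K$. The induced map on $V/V_K$ has norm less than $1/2$.

Evaluated on the real line, the same circuits give a stochastic matrix $S$. We can arrange for its first column to be positive. Indeed, walk along a geodesic $\gamma$ from $y_1^0$ to $y_k^0$ in steps $h<r/2$. At each step, take the midpoint of the current circuit, whose value is $\gamma(t)$, and any circuit with value $\gamma(t+2h)$. The final circuit has value $y_k^0$ and gives the first seed positive weight. Interpolate it into $\Psi_k$ with a small coefficient.

The map induced by $S$ on $\mathbb R^m/\mathbb R\mathbf 1$ now has spectral radius less than one. After replacing $\Psi$ by an iterate, both induced maps have norm at most $1/2$.

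Evaluate $\Psi$ on $(X_1\times X')^m$. It fixes every point of the submanifold

$$O=\{((gy_k^0,x'))_k:g\in\operatorname{Isom}(X_1),\ x'\in X'\},$$

and its differential in the $X'$ directions is $S\otimes I$. The lift of (5) vanishes on $O$, with linearization $d\Psi-I$. Every vector $v$ normal to $O$ therefore satisfies

$$\langle v,(d\Psi-I)v\rangle\le-\tfrac12|v|^2.$$

The deck transformations preserving the factor $X_1$ form a subgroup of finite index. It preserves the lifted system and acts cocompactly on $O$. The higher-order terms are thus uniformly bounded, and the distance to $O$ decays exponentially in a thin closed tube around $O$.

The image $T_0\subset E^m$ of this tube is compact and forward invariant, and the time-one map sends it into its interior. Two seeds stay at distance in $(0,r)$ throughout a thin tube, so $T_0$ contains no synchronized state. Apply Lemma 3 at the image of $((y_k^0,p'))_k$, where all seeds and gate values lie in the image of the slice. □

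**Theorem 1.** *Let $M$ be a closed Riemannian manifold of positive dimension, and let $f$ be a smooth coupling on $M$ satisfying (1). For every $\epsilon>0$ there is a strongly connected network on which independent uniform initial states synchronize with probability less than $\epsilon$.*

*Proof.* By Lemma 1 it suffices to find one trap. If $M$ is simply connected, de Rham's theorem [15] expresses it as a product of compact irreducible factors, and Lemma 5 applies.

Otherwise we use noncontractible polygons, following the idea of [5]. For a cyclically indexed configuration put

$$\mathcal E(y)=\sum_kd(y_k,y_{k+1})^2,\qquad\Psi_k(y)=\beta(y_{k-1},y_{k+1}).$$

A fine equal subdivision of a noncontractible loop has $\mathcal E<r^2/8$. Choose a regular value $c_0\in(r^2/8,r^2/4)$, and let $T_0$ consist of the noncontractible polygons with $\mathcal E\le c_0$. The homotopy class is locally constant on this sublevel set. Thus $T_0$ is compact, has interior points, and contains no synchronized state.

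As a function of $y_k$, the energy $\mathcal E/2$ has Hessian between $I$ and $3I$ and is minimized at $\Psi_k(y)$. With $\delta_k=d(y_k,\Psi_k(y))$, condition (1) gives, along (5) and for small $r$,

$$\tfrac12\dot{\mathcal E}\le\sum_k(-\delta_k^2+C\delta_k^4)\le-\tfrac12\sum_k\delta_k^2.$$

The right-hand side is negative on the regular level $c_0$. Lemma 3 now gives a trap. □

**Remark 2.** *Theorem 1 covers every sphere and every Stiefel manifold treated in [3], [4]. Their almost global convergence cannot be extended to all directed topologies by redesigning the coupling within (1), or by changing the metric.*

## V. Synchronization with lifting

A selection rule might keep the agents away from every trap. We show that this forces it to select from a locally convex set. Call a closed set *$r$-convex* if it contains the minimizing segment between any two of its points at distance less than $r$.

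### A. The hull of the selected states

**Lemma 6.** *If $P_*(\nu)>0$, there is a compact $r$-convex set $K\supset\operatorname{supp}\nu$ such that:*

*1) if a trajectory of a strongly connected network starts in $K^N$ and converges to $(p,\ldots,p)$, then $p\in K$;*

*2) no trap of any network has an interior point in $K^N$.*

*Proof.* **Step 1): Estimates near the diagonal.** For a strongly connected network with state $u$ near the diagonal, put $w_a=\log_{u_1}u_a$ for $a\ge2$. Covariant differentiation along $u_1$ gives

$$\dot w=(\hat L\otimes I)w+O(|w|^2).$$

The eigenvalues of $\hat L$ are the negatives of the nonzero Laplacian eigenvalues, so $\hat L$ is Hurwitz. Hence some norm $W=\langle w,(Q\otimes I)w\rangle^{1/2}$ satisfies $\dot W\le-cW$ near the diagonal.

Applying one common $C^1$-bounded vector field to all agents adds at most $CW$ to this estimate. An arbitrary perturbation $e$ adds at most $C|e|$, and the speeds are then at most $CW+|e|$. By integration, convergence to $(p,\ldots,p)$ survives small changes of the initial state and perturbations with small $\int_0^\infty|e|\,dt$, and the new limit is close to $p$.

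**Step 2): Clusters act as single agents.** Let $K_0$ be the set of points $p$ such that some strongly connected network, started with all agents in $\operatorname{supp}\nu$, converges to $(p,\ldots,p)$. One-agent networks are allowed, so $K_0\supset\operatorname{supp}\nu$. Put $K=\overline{K_0}$.

Take a network $A$ and points $p_1,\ldots,p_N\in K_0$, realized by networks $B_1,\ldots,B_N$ and corresponding initial states. Replace agent $i$ by a cluster with internal weights $\kappa B_i$. Let every member of cluster $i$ also receive the state of the first member of cluster $j$, with weight $a_{ij}$. The resulting network is strongly connected if $A$ is.

Fix a small $\delta>0$. On bounded intervals of the time $\kappa t$, the clusters decouple as $\kappa\to\infty$. For large $\kappa$, there is consequently a time $t_0$ at which each cluster is within $\delta$ of $p_i$ and has $W_i<\delta$. All members of a cluster feel the same external vector field, so afterwards

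$$\dot W_i\le-(c\kappa-C)W_i\le-\tfrac12c\kappa W_i.$$

The first members thus follow the network $A$, with a perturbation satisfying

$$\int_{t_0}^\infty|e|\,dt\le C\kappa\sum_i\int_{t_0}^\infty W_i\,dt\le C\delta,\tag{9}$$

where $C$ is independent of $\kappa$ and $\delta$.

**Step 3): Properties of $K$.** For 1), approximate the initial state by a point of $K_0^N$ and form clusters. By (9) and Step 1), the enlarged network converges to consensus arbitrarily close to $p$. Hence $p\in K$.

For 2), suppose that a trap $T$ has an interior point in $K^N$, and hence one in $K_0^N$. Consider the states of the enlarged network whose first members lie in $T$ and for which all $W_i\le\delta$. By (9), they form a trap when $\delta$ is small and $\kappa$ is large. The trajectory of Step 2) is in its interior at $t_0$. Lemma 1 then gives $P_*(\nu)=0$, a contradiction.

Finally, let $\mu(a,b)$ be the limit of two agents with mutual unit weights and initial distance less than $r$. By (1), their distance decays exponentially and their midpoint has speed $O(d^3)$. Thus $\mu$ satisfies the hypothesis of Lemma 2. By 1), $K$ is closed under $\mu$. Being a closed set, it is closed under $\beta$ as well, and is therefore $r$-convex. □

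### B. Convex sets in symmetric spaces

Let $K$ be a connected $r$-convex set with nonempty interior $H$, in the space (4) or in a Euclidean space. We need two elementary properties; compare [16].

- **(C1)** Any two points of $K$ are joined by a geodesic in $K$. Indeed, a shortest path within $K$ exists, and $r$-convexity makes it a geodesic.
- **(C2)** A geodesic in $K$ that meets $H$ lies in $H$, except possibly for its endpoints. Indeed, for $b\in K$ and $t<1$, the local diffeomorphism $\beta_t(\cdot,b)$ sends interior points at distance less than $r$ from $b$ to interior points.

In particular, $H$ is dense in $K$.

**Lemma 7.** *Let $K\subset X$ be as above, with $X$ given by (4). Either $H$ contains a whole slice parallel to some factor $X_j$, or $K\cap\operatorname{Cut}(p)=\varnothing$ for every $p\in H$.*

*Proof.* Suppose that $K$ contains a cut point of some $p\in H$. By (C1) and (S4), a geodesic in $K$ starting at $p$ contains a point conjugate to $p$. Conjugacy along a geodesic of a symmetric space depends only on the parameter difference. Shifting both points slightly backwards and using (C2), we obtain a segment in $H$ with conjugate endpoints. Rename it $\gamma(t)=\exp_p(tv)$, $0\le t\le1$, and put $q=\gamma(1)$.

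Choose $\mathfrak a\ni v$ and a root $\alpha$ of a factor $X_j$ with $\alpha(v)\in\pi\mathbb Z\setminus\{0\}$. The subgroup $g_\theta$ from (S3) fixes $p$ and $q$. The set of $\theta$ with $g_\theta\gamma\subset H$ is open, and it is closed by (C2). It is therefore all of $\mathbb R$. In particular, $\exp_p(ts_\alpha v)\in H$ for $0\le t\le1$.

The component of zero in $\{w\in\mathfrak a:\exp_pw\in K\}$ is $r$-convex, hence convex by (C1). It contains the distinct vectors $v$ and $s_\alpha v$, which both map to $q$. By (S2), the segment between them maps to a periodic geodesic $\zeta$ through $q$, tangent to the factor $X_j$. By (C2), $\zeta\subset H$.

Let $\mathcal G=\{g\in G_j:g\zeta\subset H\}$, and let $L_t\subset G_j$ be the isotropy group of $\zeta(t)$. For $g\in\mathcal G$, all curves $gh\zeta$ with $h\in L_t$ pass through $g\zeta(t)\in H$. Since $L_t$ is connected, the same open and closed argument gives $gL_t\subset\mathcal G$.

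For small $t\ne0$ we have $L_t\ne L_0$, because isotropy fixes no nonzero tangent vector. By (S1), the Lie algebra of $L_0$ is maximal in that of $G_j$, so these groups generate $G_j$. Thus $\mathcal G=G_j$, and $H$ contains the slice through $q$. □

### C. Classification

**Theorem 2.** *Let $M=X/\Gamma$ be a compact symmetric space. Consider lifted protocols on finite Riemannian covers of $M$, with couplings satisfying (1) and connected selection rules. The following are equivalent.*

*1) Some such protocol is global.*

*2) Some such protocol is reliable.*

*3) Every $X_j$ in (4) is a round sphere, and the projection $\Gamma\to\{\pm1\}^l$ is onto.*

*Proof.* Clearly 1) implies 2).

*Necessity of 3):* Assume 2). Take the component of the hull in Lemma 6 that contains $\operatorname{supp}\nu_s$, and let $K\subset X$ be a component of its preimage. Then $K$ is $r$-convex. The support of $\nu_s$ projects onto $M$, so $\Gamma K=X$. By Baire's theorem, the interior $H$ of $K$ is nonempty. Lemmas 5 and 6 exclude slices in $H$. By Lemma 7, no two points of $H$ are cut points of each other.

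Denote by $X_c$, $H_c$ and $\Gamma_c$ the projections of $X$, $H$ and $\Gamma$ that omit the Euclidean factor. No two points of $H_c$ are cut points of each other, and $\Gamma_cH_c$ is open and dense in $X_c$.

The points of order at most two in a maximal flat torus of $X_c$ form a set $F$ with $2^{\rho_1+\cdots+\rho_l}$ elements. It is an antipodal set in the sense of Chen and Nagano [17]: the geodesic symmetry at any of its points fixes all of $F$. Any two of its points are thus joined by two minimizing geodesics, and are cut points of each other.

Some isometry moves the finite set $F$ into the open dense set $\Gamma_cH_c$. Each translate of $H_c$ contains at most one of the moved points. Therefore

$$2^{\rho_1+\cdots+\rho_l}\le|\Gamma_c|\le\prod_j|Z_j|.\tag{10}$$

We claim that $|Z_j|\le\rho_j+1$. The group $Z_j$ acts freely, and each point of an orbit $Z_jp$ is fixed by the isotropy group at $p$. Write such a point as $\exp_pv$, with $v$ minimizing and in the closed positive chamber. By (S2) and (S3), every positive root takes the value $0$ or $\pi$ on $v$. The highest root involves every simple root, so at most one simple root is nonzero on $v$. This leaves at most $\rho_j+1$ vectors.

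Since $2^\rho>\rho+1$ for $\rho\ge2$, inequality (10) forces $\rho_j=1$ and $|Z_j|=2$ for every $j$, and $\Gamma_c=\prod_jZ_j$. By (S1), each $X_j$ is a sphere.

*Sufficiency of 3):* We apply the construction of [8] to each spherical factor. Let $\Lambda=\Gamma\cap\mathbb R^k$, and let $\mathcal P$ be a half-open fundamental parallelepiped of this lattice. Put

$$E=(\mathbb R^k/q\Lambda)\times X_1\times\cdots\times X_l,$$

with the integer $q$ so large that the injectivity radius of the torus exceeds $2\operatorname{diam}\mathcal P$. On the torus, use a smooth cutoff of $\log_xy$ that equals $y-x$ on $\mathcal P\times\mathcal P$. On each sphere, rescaled to radius one, use (3). The product coupling satisfies (1).

By 3), each point of $M$ has exactly one lift whose Euclidean component lies in $\mathcal P$ and whose spherical components each have a positive first nonzero coordinate. This defines a connected rule.

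The factors evolve independently, and the Euclidean components follow linear consensus in $\mathcal P$. On a sphere, put $e=(1,\theta,\theta^2,\ldots)$ and $\varepsilon_i=\langle e,x_i\rangle$. For small $\theta>0$, all of the finitely many $\varepsilon_i(0)$ are positive. While this holds,

$$\dot\varepsilon_i\ge\sum_ja_{ij}(\varepsilon_j-\varepsilon_i),$$

so $\min_i\varepsilon_i$ never decreases. The vectors $u_i=x_i/\varepsilon_i$ satisfy

$$\dot u_i=\sum_ja_{ij}\frac{\varepsilon_j}{\varepsilon_i}(u_j-u_i).$$

These edge weights are continuous and bounded above and away from zero. On a quasi-strongly connected graph such a linear system reaches consensus [18]. Hence the $x_i=u_i/|u_i|$ synchronize. □

For two-sheeted covers, the assumption of connected support can be removed.

**Theorem 3.** *1) Let $M$ be a compact symmetric space with $\pi_1(M)=\mathbb Z_2$ whose universal cover is not an integral homology sphere. Then no lifted protocol with a coupling satisfying (1) is reliable, whatever its Borel selection rule. This applies to SO(n) with a bi-invariant metric for every $n\ge4$.*

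*2) Let $E=\mathbb S^n$ and $M=\mathbb{RP}^n$ with $n\ge2$, and use the coupling (3). If $P_*(\nu)>0$, then $\operatorname{supp}\nu$ lies in a closed hemisphere. A sign rule gives a reliable protocol if and only if its range is a hemisphere up to a null set.*

*Proof.* 1) The case $E=M$ is Theorem 1. Otherwise $E=X$, with deck involution $\iota$. Suppose that the protocol is reliable, and let $K$ be its hull. Then $K\cup\iota K=X$.

The components of $K$ are at least $r$ apart, so there are finitely many. Discarding the nowhere dense ones preserves the covering. By Lemmas 5–7, each remaining component lies in an open cell $X\setminus\operatorname{Cut}(p)$. Their union therefore has an open neighborhood $U$ that is contractible within $X$, and $X=U\cup\iota U$.

By the Lusternik–Schnirelmann argument [19], all cup products of positive-degree classes on $X$ vanish. Poincaré duality over every field then makes $X$ a homology sphere, a contradiction. For $n\ge4$, the group $\mathrm{Spin}(n)$ has nonzero third cohomology and dimension greater than three, so the statement applies to SO(n).

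2) Two nonantipodal agents with weights $t$ and $1-t$ converge to the point dividing their shorter arc in that ratio. By Lemma 6, the hull $K$ contains all such arcs between its points. The closed cone over $K$ is therefore convex. Lemmas 5 and 6 give $K\ne\mathbb S^n$, so this cone lies in a half-space.

The range of a sign rule has half the volume of the sphere, which proves necessity in the last assertion. Conversely, under a hemisphere rule the initial states lie almost surely in an open hemisphere, and the last paragraph of the proof of Theorem 2 applies. □

**Remark 3.** *Part 2) also concerns imperfect implementations of [8]. Suppose that each agent chooses its sign from a measurement with an independent error, whose support contains a neighborhood of zero. However small this neighborhood is, the support of $\nu$ leaves every closed hemisphere, and $P_*(\nu)$ drops from one to zero. The unfavorable networks depend on the error distribution.*

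## VI. Examples

The table uses bi-invariant or standard metrics. A negative entry means that no protocol of the indicated class is even reliable.

| State space | Global lifted protocol | Rules excluded |
|---|---|---|
| Tori, $\mathbb{RP}^n$, $\mathrm{SO}(3)^l$, $\mathrm U(2)$ | Yes | — |
| Closed simply connected manifolds, including $\mathbb S^n$ and $\mathrm{SU}(n)$ for $n\ge2$ | No | No lift is available |
| $\mathrm{SO}(n)$, $n\ge4$ | No | All Borel rules |
| Grassmannians of $p$-planes in $\mathbb R^n$, $2\le p\le n-2$ | No | All Borel rules |
| $\mathrm U(n)$ and $\mathrm{PU}(n)$, $n\ge3$ | No | Connected rules |

For the Grassmannians, the oriented cover has nonzero $\pi_2$ and dimension at least four, so it is not a homology sphere.

Two examples show the role of the deck group. The group $\mathrm U(2)$ is the quotient of $\mathbb R\times\mathbb S^3$ by the transformation $(t,x)\mapsto(t+\pi,-x)$, so the sign of $x$ can be selected freely. A rotation in SO(4) is represented by two quaternions whose signs can only be changed together. This single restriction prevents even reliability, whereas $\mathrm{SO}(4)/\{\pm I\}\cong\mathrm{SO}(3)^2$ admits a global protocol.

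## VII. Conclusions

For smooth couplings that are geodesic to second order, directed topologies obstruct almost global synchronization on every closed manifold of positive dimension. Lifting to a finite cover by a connected rule removes this obstruction on a compact symmetric space exactly when its compact factors are spheres whose signs can be selected independently. Among compact connected simple Lie groups with bi-invariant metrics, the mechanism of [8] thus works only for SO(3).

The unfavorable networks use widely separated weights, and no bound on their size has been obtained. Rules with disconnected support have been excluded only in the cases of Theorem 3. Couplings violating (1), infinite covers, and controllers with continuous auxiliary states or resets, such as those in [1], [20], are outside the results.
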